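# Non-surjective expansive gradients and semimonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

On every infinite dimensional real Hilbert space we construct a function of class $C^1$ whose gradient is expansive and has a range with nonempty interior, but is not surjective. Thus Nirenberg's problem on expansive maps has a negative answer even for potential operators. In a separable space, such a gradient can coincide outside a bounded set with a given bounded invertible self-adjoint operator if and only if the positive and negative spectral subspaces of that operator are both infinite dimensional. As a consequence, in infinite dimension and for each $\rho\in(0,1)$, there is a continuous, everywhere defined, $\rho$-semimonotone gradient $T$ which is not maximal, and such that $T+\lambda I$ is onto for no $\lambda$ in the regularity window.

**keywords:** semimonotonicity, expansive maps, potential operators, surjectivity, Nirenberg's problem.

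## 1 Introduction

We begin with the classes of operators to be considered. All Hilbert spaces are real.

**Definition 1.** *Let $H$ be a Hilbert space, $T:H\to\mathcal P(H)$ an operator and $G(T)$ its graph.*

*i) For $\rho\in(0,1)$, $T$ is $\rho$-semimonotone if*
$$\langle x-y,u-v\rangle\ge-\frac\rho2\left(\|x-y\|^2+\|u-v\|^2\right)\qquad\forall (x,u),(y,v)\in G(T).$$
*It is maximal $\rho$-semimonotone if, in addition, no larger graph has this property.*

*ii) For $c>0$, $T$ is $c$-expansive if $\|u-v\|\ge c\|x-y\|$ for all $(x,u),(y,v)\in G(T)$. It is expansive if this holds for some $c>0$.*

*iii) $T$ is a potential operator if $T=\nabla f$ for some continuously Fréchet differentiable $f:H\to\mathbb R$.*

Semimonotone operators were introduced by Gárciga Otero and Iusem [7]; related classes are studied in [3] and [6]. It is proved in [7] that if $T$ is maximal $\rho$-semimonotone, then $T+\lambda I$ is onto for all $\lambda$ in the regularity window $(\beta(\rho),\eta(\rho))$, where
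$$\beta(\rho)=\frac{1-\sqrt{1-\rho^2}}{\rho},\qquad \eta(\rho)=\frac{1+\sqrt{1-\rho^2}}{\rho}.$$

This extends one half of Minty's theory [10]. The other half supplies the operators to which the theorem applies: a continuous monotone operator defined on all of $H$ is automatically maximal. The corresponding statement for semimonotone operators amounts to the surjectivity of continuous expansive maps (Proposition 1 below). In infinite dimension this fails for the unilateral shift, so some further structure is needed.

One candidate is topological. Nirenberg [12] asked whether a continuous expansive map of a Hilbert space is onto when it maps a neighborhood of the origin onto a neighborhood of the origin. Positive results under differentiability assumptions appear in [5], and a counterexample in a non-Hilbertian Banach space appears in [11]. The problem was solved in the negative by Ives and Preiss [8], which is the work closest to ours. As far as we know, none of the existing examples is a gradient.

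The other candidate is variational, and there is good evidence in its favor. An expansive self-adjoint linear operator is invertible, so that the shift has no symmetric analogue. For the same reason, the gradient of a function of class $C^2$ is onto whenever it is expansive. Moreover, if $\nabla f$ is expansive, then every function $f-\langle u,\cdot\rangle$ satisfies the Palais–Smale condition.

We prove that both structures together are still insufficient. Theorem 1 provides, on a separable infinite dimensional Hilbert space, an expansive potential operator which is a linear isomorphism outside a bounded set, and whose range misses a ball. It differs from that isomorphism by a Hölder continuous map, with a small exponent that we do not compute. The consequences stated in the abstract are Corollaries 1–3.

The proof starts from a bounded perturbation of a quadratic form whose gradient stays away from zero. This is a gradient counterpart of the examples of Benyamini and Sternfeld [4] and of Lin and Sternfeld [9]. (Another failure of finite dimensional rigidity in Hilbert space, concerning symplectic maps, is found in [1].) That first gradient is not injective. We couple it with a second variable, so that injectivity fails only where the gradient with respect to that variable is small. Those values are then removed by inserting, in the second variable, a scaled copy of the function we are looking for. The main work is to make the copy strictly smaller than the original, so that the construction becomes a contraction.

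## 2 Semimonotone potential operators

We collect first the elementary facts which delimit the problem.

**Proposition 1.** *$T$ is $\rho$-semimonotone if and only if $T+\rho^{-1}I$ is $\rho^{-1}\sqrt{1-\rho^2}$-expansive. In that case $T$ is maximal if and only if $T+\rho^{-1}I$ is onto. Furthermore, every $\eta(\rho)$-expansive operator is $\rho$-semimonotone.*

*Proof.* The first statement follows from the identity
$$\|u+\rho^{-1}x\|^2-\frac{1-\rho^2}{\rho^2}\|x\|^2=\frac2\rho\left[\langle x,u\rangle+\frac\rho2\left(\|x\|^2+\|u\|^2\right)\right].$$
A surjective expansive operator has no proper expansive extension. The remaining assertions are Corollary 2 and Proposition 7 of [7]. □

We will use the classical continuation principle (see [14]). Let $\pi$ be a local homeomorphism from a Hausdorff space into $H$. If every continuous lift of a segment $[0,1)\ni t\mapsto x_0+tx_1$ converges as $t\to1$, then $\pi$ maps each connected component homeomorphically onto $H$. A consequence is Hadamard's Theorem: a $C^1$ map of $H$ whose derivatives have uniformly bounded inverses is a diffeomorphism with Lipschitz inverse.

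**Proposition 2.** *An expansive potential operator $\nabla f$ is onto in each of the following cases:*

*i) $f$ is of class $C^2$;*

*ii) $\nabla f$ coincides outside a bounded set with a bounded invertible self-adjoint operator $A$ whose positive or negative spectral subspace is finite dimensional.*

*Proof.* In case (i) the Hessians are self-adjoint and uniformly bounded below, so Hadamard's Theorem applies.

In case (ii), injectivity shows that $\nabla f$ maps every large ball $B$ centered at $0$ into $A(B)$. Hence $f-\frac12\langle A\cdot,\cdot\rangle$ is bounded. Changing signs if necessary, assume that the negative subspace is finite dimensional. For $u\in H$, the function $f-\langle u,\cdot\rangle$ is bounded below on the positive subspace and tends to $-\infty$ on the negative one. Its Palais–Smale sequences are Cauchy, by expansivity. A $C^1$ function with these properties has a critical point by the Saddle Point Theorem [13], or by minimization if the negative subspace is trivial. □

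### 2.1 The strongly indefinite case

We call *split space* a separable Hilbert space with an orthogonal decomposition $H=H^+\oplus H^-$ into infinite dimensional subspaces. Any two split spaces are isomorphic. In each of them we write
$$Jx=x^+-x^-,\qquad q(x)=\tfrac12\langle Jx,x\rangle,\qquad Z(r)=\{x:\|x^+\|\le r,\ \|x^-\|\le r\}.$$

For a self-adjoint operator $N$ we put $N[w]=\langle Nw,w\rangle$. We say that $N$ is *$\mu$-saddle* if $\pm N[w]\ge\mu\|w\|^2$ for $w\in H^\pm$. This is equivalent to $\langle JNw,w\rangle\ge\mu\|w\|^2$ for all $w$. If $\mu>0$, it implies that $N$ is invertible, with $\|N^{-1}\|\le1/\mu$.

A map is *tame* if it is $C^\infty$ and bounded, together with each of its derivatives. In any Hilbert space, $\chi$ denotes a fixed smooth function of the norm with values in $[0,1]$, equal to $1$ for $\|x\|\le1$ and positive exactly for $\|x\|<2$.

**Lemma 1.** *On a split space there is a tame function $b$, supported in the unit ball, such that $c_0:=\inf\|\nabla(q+b)\|>0$.*

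*Proof.* Let $D_0=\emptyset$, and let $D_{n+1}$ be the set of finite sequences of elements of $D_n$, including the empty one. These sets increase. Their union $D$ is countable and coincides with the set of finite sequences of its own elements. Let $X=\ell^2(D)$, and let $P_n$ be the projection onto $\ell^2(D_n)$. Define $\Gamma:X\to X$ by
$$\Gamma(x)_{(d_1,\dots,d_j)}=e^{-\|x\|^2/2}\,\frac{x_{d_1}\cdots x_{d_j}}{\sqrt{j!}}.$$
These are the usual coherent states (cf. [2]). The map $\Gamma$ is smooth, with derivatives bounded on bounded sets, and
$$\langle\Gamma(x),\Gamma(x')\rangle=e^{-\|x-x'\|^2/2},\qquad \|P_{n+1}\Gamma(x)\|=e^{-\|x-P_nx\|^2/2}.\tag{1}$$

Take $M=10^6$, $\epsilon=1/(864M)$ and $t_0=-\log\epsilon$. On $X\times X$, with $q(x,y)=\frac12(\|y\|^2-\|x\|^2)$, let $\phi_t$ be the flow of
$$\dot x=-x+\chi\big((x,y)/5\big)\Gamma(My),\qquad \dot y=y-\chi\big((x,y)/5\big)\Gamma(Mx).\tag{2}$$
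We claim that no solution satisfies both $\|x(-t_0)\|\le3$ and $\|y(t_0)\|\le3$.

Suppose that one does. Variation of constants gives $\|x\|,\|y\|\le3$ on $[-t_0,t_0]$. Hence the cutoff equals $1$ there, $\|\dot x\|,\|\dot y\|\le4$, and
$$x(t)=e^{-t-t_0}x(-t_0)+\int_{-t_0}^te^{s-t}\Gamma(My(s))\,ds,\qquad y(t)=e^{t-t_0}y(t_0)+\int_t^{t_0}e^{t-s}\Gamma(Mx(s))\,ds.$$
We prove by induction on $n$ that
$$\|P_n\Gamma(My(s))\|\le\epsilon\ \text{ on }[-1,0],\qquad \|P_n\Gamma(Mx(s))\|\le\epsilon\ \text{ on }[0,1].\tag{3}$$
This is trivial for $n=0$. Assume it for $n$, and put $w=\int_{-1}^0\Gamma(My(s))\,ds$. By (1),
$$1\ge\|w\|^2\ge\int_{-1}^0\!\int_{-1}^0e^{-8M^2(s-s')^2}\,ds\,ds'\ge\frac1{9M}.$$
The inner products in (1) are positive and $e^{-2}>1/8$. Therefore $\langle x(t),w\rangle\ge\|w\|^2/8-3\epsilon$ for $t\in[0,1]$. Since $\|P_nw\|\le\epsilon$, we get
$$\langle x(t)-P_nx(t),w\rangle\ge\|w\|^2/8-6\epsilon\ge\|w\|^2/16,$$
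and so
$$\|x(t)-P_nx(t)\|\ge\frac1{48\sqrt M}\qquad\forall t\in[0,1].\tag{4}$$
By (1), $\|P_{n+1}\Gamma(Mx(t))\|\le e^{-M/4608}\le\epsilon$. The argument for $y$ on $[-1,0]$ is symmetric, and the induction is complete. Thus (4) holds for all $n$. This contradicts $P_nx(0)\to x(0)$, and the claim follows.

Every solution satisfies $\|x(t_0)\|\le1+\epsilon\|x(-t_0)\|$ and $\|y(-t_0)\|\le1+\epsilon\|y(t_0)\|$. In view of the claim,
$$2(q\circ\phi_{t_0}-q\circ\phi_{-t_0})\ge(1-2\epsilon^2)\left(\|x(-t_0)\|^2+\|y(t_0)\|^2\right)-4\ge4.$$
Hence the derivative of
$$h=\frac1{\sinh 2t_0}\int_{-t_0}^{t_0}q\circ\phi_t\,dt$$
along the vector field (2) is at least $2/\sinh2t_0$. It follows that $\|\nabla h\|$ is bounded away from zero on bounded sets. Outside a bounded set the flow is linear for $|t|\le t_0$, so that $h=q$ there. The function $h-q$ is tame, and we take $b(z)=r^{-2}(h-q)(rz)$ with $r$ large. □

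**Lemma 2.** *Given $0<r<r'$, there is a function $G$ on a split space, depending only on $\|u^+\|$ and $\|u^-\|$, such that:*

*i) $G=0$ on $Z(r)$, and $G-q$ is tame with bounded support;*

*ii) $D^2G$ is $0$-saddle everywhere and $\frac12$-saddle outside $Z(r')$;*

*iii) if $\|u^\mp\|>r'$ and $w^\mp$ is a multiple of $u^\mp$, then $\pm D^2G(u)[w]\ge\frac12\|w^\pm\|^2-2\|w^\mp\|^2$.*

*Proof.* Take a smooth convex function $P$ which vanishes on $[0,r]$, has $P''>0$ on $(r,r')$, and is affine on $[r',\infty)$. Take a smooth $\mu$ which decreases from $1$ to $0$ within the middle third of $[r,r']$. Define
$$G(u)=\big(1-\mu(\|u^+\|)\mu(\|u^-\|)\big)q(u)+n\,\chi(u/l)\big(P(\|u^+\|)-P(\|u^-\|)\big),$$
with $l>2r'$.

On $Z(r')$, the Hessian of the first term with respect to $u^+$ is nonnegative, except for bounded terms supported where $\|u^+\|$ lies in the middle third. There $P(\|u^+\|)$ is uniformly convex, so these terms are dominated when $n$ is large. The same applies to $u^-$.

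Outside $Z(r')$ we have
$$D^2G=J+n\chi(u/l)D^2\big(P(\|u^+\|)-P(\|u^-\|)\big)+O(n/l).$$
Take $l$ so large that the error has norm at most $1/2$. Then (ii) and (iii) follow. □

The next lemma provides the coupling announced in the introduction.

**Lemma 3.** *Let $H$ be a split space. There exist a split space $Y$ and $d\in(0,1)$ such that, for each $\tau\in(0,1)$, there are constants $L\ge10$ and $C$ with the following property. For every $K\ge C$ there are $k,k^0:Y\to\mathbb R$ and $Q:Y\to H$, with $Q$, $k-k^0$ and $D^2k^0$ tame, which satisfy (i)–(v) below. Here*
$$k_v=k-\langle v,Q\rangle,\qquad k^0_v=k^0-\langle v,Q\rangle,\qquad\Sigma=\{\|y\|\le2\},\qquad U=\{\|y\|\le2L\}.$$

*i) $Q=0$ outside $U$, $k=k^0$ outside $\Sigma$, and $\|\nabla k\|,\|\nabla k^0\|\le CK$ on $U$.*

*ii) $\|(DQ(y)^*v)^\pm\|^2\le(1+\tau)\|v\|^2$ for all $y,v$.*

*iii) $\|\nabla k\|\ge d$ everywhere. If $\|\nabla k(y)\|\le K/2$, then $\|y\|\le10$ and $\|DQ(y)^*v\|^2\ge(2-\tau)\|v\|^2$ for all $v$.*

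*iv) $\|D^2(k-k^0)\|\le1$, and $D^2k^0_v$ is $d$-saddle everywhere when $\|v\|\le2K$.*

*v) If $\frac14\le\|v\|\le2K$ and $y\in\Sigma$, then $D^2k_v(y)$ has an inverse of norm at most $C/\|v\|$.*

*Proof.* Let $V$ be the Hilbert exterior algebra of $H$. For $v\in H$, let $\mathbf c(v)$ be exterior multiplication by $v$ plus its adjoint. This is the standard Clifford multiplication: $\mathbf c(v)$ is self-adjoint and linear in $v$, and $\mathbf c(v)^2=\|v\|^2I$. Put $Y=Y_1\oplus Y_2$, where $Y_1^\pm$ are copies of $H$ and $Y_2^\pm$ are copies of $V$.

Define $Q_2:Y_2\to H$ by
$$\langle v,Q_2(y_2)\rangle=\kappa\,\chi(y_2/10)\langle\mathbf c(v)y_2^+,y_2^-\rangle,$$
with $\kappa\in(0,1)$ so small that $\|DQ_2\|\le1/2$. Let $D_\pm$ denote differentiation with respect to $y_2^\pm$. The operators
$$S^\pm(y_2)=\left(I-D_\pm Q_2\,D_\pm Q_2^*\right)^{1/2}$$
depend tamely on $y_2$. Take a tame radial map $\pi:H\to H$ with $\|D\pi\|\le1$, equal to the identity on the unit ball and to $0$ outside the ball of radius $4$. For small $\ell>0$, put
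$$Q(y)=\chi(y/L)\Big[Q_2(y_2)+\sum_\pm\ell\,S^\pm(y_2)\,\pi(y_1^\pm/\ell)\Big].$$

Let $W$ be given by Lemma 2 on $Y$ with $(r,r')=(2,3)$. Let $\tilde b(y)=\chi(2y_1)b(y_2)$, with $b$ from Lemma 1. Fix $\lambda>0$ such that $\lambda(1+\sup\|D^2\tilde b\|)\le\kappa/64$, and put $d=\lambda\min\{c_0,1/2\}$. Define
$$k^0(y)=\lambda q(y)+Kq(y_1)+C_1K\Big[W(y)+\sqrt{\ell^2+\|y_1^+\|^2}-\sqrt{\ell^2+\|y_1^-\|^2}\Big],\qquad k=k^0+\lambda\tilde b.$$
Here $C_1\ge1$ is a large absolute constant, $L$ is large depending on $\tau$, and $\ell$ is small depending on $\tau$ and $K$. Property (i) is clear.

Up to an error $O(\ell+1/L)\|v\|$, the vector $(DQ^*v)^\pm$ equals
$$\chi(y/L)\big(D\pi^*S^\pm v,\ D_\pm Q_2^*v\big).\tag{5}$$
Its norm is at most $\|v\|$, with equality if $\|y\|\le L$ and $\|y_1^\pm\|\le\ell$. This gives (ii).

Next let $\|v\|\le2K$ and $N=D^2k_v^0(y)$. On $Z(3)$, the term of $Q$ containing $Q_2$ is bilinear in $(y_2^+,y_2^-)$, and contributes nothing to $\langle JNw,w\rangle$. Outside $Z(3)$, its contribution is dominated by that of $C_1KW$.

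Let $\mathbf 1_\pm$ be the indicator function of $\{\|y_1^\pm\|\le4\ell\}$. The Hessian of the term of $\langle v,Q\rangle$ containing $S^\pm$, evaluated at $(w,w')$, is bounded by an absolute constant times
$$K\,\mathbf 1_\pm\big(\ell^{-1/2}\|w_1^\pm\|+\ell^{1/2}\|w\|\big)\big(\ell^{-1/2}\|w_1'^\pm\|+\ell^{1/2}\|w'\|\big).\tag{6}$$
Where $\mathbf 1_\pm=1$, the Hessian of $(\ell^2+\|y_1^\pm\|^2)^{1/2}$ on $Y_1^\pm$ is at least $1/(71\ell)$. For $C_1$ large and $\ell$ small we obtain
$$\langle JNw,w\rangle\ge\frac\lambda2\|w\|^2+K\|w_1\|^2+\frac K\ell\sum_\pm\mathbf 1_\pm\|w_1^\pm\|^2.\tag{7}$$
This proves (iv).

For (v), let $y\in\Sigma$ and $\|w\|=1$. If $\|w_1\|\ge1/2$, then (7) gives $\|Nw\|\ge K/4\ge\|v\|/8$. Otherwise $\|w_2\|\ge1/2$. By (6) and (7), the $Y_2$-component of $Nw$ is
$$\lambda Jw_2-\kappa\big(\mathbf c(v)w_2^-,\mathbf c(v)w_2^+\big)+O\big(K\ell+\sqrt{K\ell\|Nw\|}\big).$$
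For small $\ell$ this yields $2\|Nw\|\ge\kappa\|v\|/2-2\lambda\ge\kappa\|v\|/4$. In both cases $\|Nw\|\ge\kappa\|v\|/8$. Since $\lambda\|D^2\tilde b\|\le\kappa\|v\|/16$, we get (v).

It remains to prove (iii). Each summand of $k^0$ has a $0$-saddle Hessian and a critical point at $0$. Hence
$$\langle J\nabla k^0(y),y\rangle\ge\lambda\|y\|^2+K\|y_1\|^2.$$
This gives $\|\nabla k\|\ge d$ outside $\Sigma$ and, for $K$ large, on $\Sigma\cap\{\|y_1\|>1/2\}$. On the rest of $\Sigma$, the $Y_2$-component of $\nabla k$ is $\lambda\nabla(q+b)(y_2)$, whose norm is at least $d$.

Outside $Z(6)$ we have $\langle J\nabla W(y),y\rangle\ge\|y\|^2/4$, and so $\|\nabla k\|>K/2$. Also $\pm\langle\nabla W(y),y_1^\pm\rangle\ge0$, because $\pm W$ is convex and even in $y_1^\pm$. Therefore $\|y_1^\pm\|>\ell$ implies
$$\|\nabla k(y)\|\ge K/\sqrt2-\lambda\sup\|\nabla\tilde b\|>K/2.$$
Thus $\|\nabla k(y)\|\le K/2$ forces $\|y\|\le10$ and $\|y_1^\pm\|\le\ell$. The equality case in (5) completes the proof. □

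## 3 Non-surjectivity results

**Theorem 1.** *Let $H$ be a split space. There is a function $f:H\to\mathbb R$ of class $C^1$ such that:*

*i) $f=q$ outside a bounded set, and $\nabla f-J$ is Hölder continuous with some exponent $\alpha>0$;*

*ii) $\|\nabla f(x)\|\ge1$ for all $x\in H$;*

*iii) $\nabla f$ is expansive.*

*Proof.* We obtain $f$ as the fixed point of a contraction, in seven steps.

**Step 1. Parameters and the function space.** Apply Lemma 3 with $\tau=d^2/50$. We choose first a small $\sigma>0$, then a large $K$, and at the very end a small $\delta>0$. The letter $C$ denotes constants independent of $\sigma$, $K$ and $\delta$. The letter $C'$ denotes constants which may depend on $\sigma$ and $K$, but not on $\delta$ or on the function $f$ being transformed. Put
$$\gamma=(1+2\tau)\sigma^2,\qquad\theta=\sqrt{1-(2+10\tau)\sigma^2},\qquad r_j=K\sqrt{1-j\tau\sigma^2}\quad(1\le j\le5).$$

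Let $G$ be given by Lemma 2 with $(r,r')=(r_3,r_2)$. Take $R>2K$ such that $G(u)=q(u)$ for $\|u\|\ge R$. Let $\omega$ be a tame function equal to $1$ on $Z(r_2)$ and to $0$ outside $Z(r_1)$.

Let $\mathcal F$ be the set of $C^1$ functions $f$ on $H$ such that $f(x)=q(x)$ for $\|x\|\ge R$, and
$$\nabla f(x)=u\iff x=\nabla G(u)\qquad\text{for all }x\in H,\ u\notin Z(K).\tag{8}$$
For such $f$, $\|x\|<R$ implies $\|\nabla f(x)\|<R$. Hence $\varphi=f-q$ satisfies $\|\nabla\varphi\|\le2R$.

Condition (8) prescribes $\nabla f$ on a fixed set, and requires $\nabla f\in Z(K)$ on its complement. Thus $\mathcal F$ is complete for the distance $\sup\|\nabla f-\nabla\bar f\|$. It contains a function $f_0$ with Lipschitz gradient. Indeed, for small $\epsilon>0$ the Hessian of $G+\epsilon\omega q$ is everywhere $\epsilon$-saddle, and we let $\nabla f_0$ be the inverse of its gradient.

For $f\in\mathcal F$ we also have
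$$f(\nabla G(u))+G(u)=\langle\nabla G(u),u\rangle\qquad\forall u\notin Z(K),\tag{9}$$
since both sides have the same derivative on this connected set and agree for large $u$.

We will use the following elementary fact several times.

(P) If $\Psi$ is Lipschitz and supported in a given ball, then $(s,z)\mapsto s\Psi(z/s)$, extended by $0$ at $s=0$, is Lipschitz for $s\ge0$. Its constant is at most a fixed multiple of that of $\Psi$.

**Step 2. Inserting a scaled copy of $f$.** Identify $H$ with $Y\oplus H$ as split spaces, and write gradients as $u=(p,v)$. Put
$$\Theta(y,v)=(\sigma\nabla k_v(y),v),\qquad\chi_1(y)=\chi(\sigma\nabla k(y)/3),$$
$$a(y)=\chi_1(y)\,\sigma^2(I+\sigma^2DQ\,DQ^*)^{-1}DQ\,\nabla k(y),\qquad s(y)=\frac\theta2\big(\chi_1(y)+\chi(y/10)\big).$$
We take $K\ge12/\sigma$. By Lemma 3, $a$ and $s$ are tame and supported in $U$, $\|a\|\le12\sigma$, and $s\ge\theta/2$ on $\Sigma$. Where $\sigma\|\nabla k\|\le3$, we have $s=\theta$, and $a(y)$ is the minimizer of $\|\Theta(y,\cdot)\|$.

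Given $f\in\mathcal F$, let $h(s,\zeta)=q(\zeta)+s^2\varphi(\zeta/s)$, with $h(0,\zeta)=q(\zeta)$. This function is $C^1$. For $\xi=(y,z)$ define
$$F(\xi)=\sigma k(y)+\delta\langle a(y),\zeta\rangle+\delta h(s(y),\zeta),\qquad\zeta=\frac{z-\sigma Q(y)}\delta.$$
The gradient $(p,v)=\nabla F(\xi)$ is given by
$$v=a+\nabla_\zeta h,\qquad p=\sigma\nabla k_v(y)+\delta\mathcal E,\qquad\mathcal E=Da^*\zeta+\partial_sh\,\nabla s.\tag{10}$$
Here $\nabla_\zeta h=s\nabla f(\zeta/s)$ if $s>0$. If $\|v\|\le2K$, then $\|\zeta\|,\|\mathcal E\|\le C'$.

Define
$$m_\pm(u)=\|u^\pm\|^2+\gamma_\pm(u)\big(K^2-\|u^\mp\|^2\big),\qquad\gamma_\pm(u)=\gamma\,\chi(8p^\pm/K),$$
and the sets
$$\mathcal I=\{u\in Z(K):\max m_\pm\le r_5^2\},\qquad\mathcal O=\{u\in Z(K):\max m_\pm<r_4^2\},\qquad\Omega=\operatorname{int}Z(K)\setminus\mathcal I.$$
On $Z(K)$ we have $m_\pm\ge\|u^\pm\|^2$. Hence $\mathcal I$ is closed, $\mathcal O$ is open, and $\mathcal I\subset\mathcal O\subset Z(r_4)$. For small $\sigma$, $m_\pm(u)>r_5^2$ implies $\|u^\pm\|^2\ge0.9K^2$.

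Suppose that $u=(p,v)\in Z(K)$ and $\|p-\sigma\nabla k_v(y)\|\le1$. By Lemma 3(i) and (ii),
$$y\in U\ \Longrightarrow\ \|p\|\le C\sigma K<K/8.\tag{11}$$
We claim that, for each sign separately,
$$y\in U,\quad\|(v-a)^\pm\|\le sK\ \Longrightarrow\ m_\pm(u)\le r_5^2.\tag{12}$$
If $\chi_1(y)=0$, then $s\le1/2$, and (12) follows from (11). Otherwise $\|p^\pm\|\le\sqrt\gamma\|v\|+7$ and $\gamma_\pm=\gamma$. The terms in $\|v^\mp\|^2$ cancel, and for large $K$ we get
$$m_\pm(u)\le(1+\gamma)\|v^\pm\|^2+\gamma K^2+CK\le(\theta^2+2\gamma)K^2+CK\le r_5^2,$$
because $\theta^2+2\gamma=1-6\tau\sigma^2$. This proves (12).

**Step 3. The inverse of $\nabla F$ over $\Omega$.** Define
$$\Phi(y,v)=s^2G\big((v-a)/s\big),\qquad S(y,v)=\sigma k_v(y)-\delta\Phi(y,v),$$
where $\Phi=q(v-a)$ if $s=0$. By (P), $\Phi$ and its gradient are bounded and Lipschitz for $\|v\|\le2K$, with constants $C'$.

For $u=(p,v)\in\Omega$, the equation $\nabla_yS(y,v)=p$ has exactly one solution. If $\|v\|\ge1/4$, then $\nabla k_v$ is a diffeomorphism with uniformly Lipschitz inverse, by Lemma 3(iv), (v) and Hadamard's Theorem. The term containing $\delta$ is a small Lipschitz perturbation of $\sigma\nabla k_v$. If $\|v\|<1/4$, then $\|p\|\ge K/2$. By (11) and Lemma 3(i), the equation is then equivalent to $\sigma\nabla k^0(y)=p$, which has a unique solution.

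By (12), this solution satisfies $y\notin U$ or $v-a\notin Z(sK)$. Hence $\Phi$ is smooth near $(y,v)$. Moreover, $\Phi_{vv}$ is either $J$ or the Hessian of $G$ at $(v-a)/s\notin Z(K)$.

If $y\notin\Sigma$, then $S_{yy}$ is $(\sigma d/2)$-saddle. If $y\in\Sigma$, then $S_{yy}$ is $(-1)$-saddle and $\|v\|\ge K/2$, so that
$$\|S_{yy}^{-1}\|\le C/(\sigma K)\le\sigma^2.$$
It follows that $g(u)=\langle p,y\rangle-S(y,v)$ is smooth on $\Omega$, with $\nabla g=(y,-\nabla_vS)$. Put $A=S_{yy}^{-1}$ and $B=-S_{yv}$. For $\dot u=(\dot p,\dot v)$,
$$D^2g[\dot u]=A[\dot p+B\dot v]+\delta\,\Phi_{vv}[\dot v],\qquad\|B-\sigma DQ^*\|\le C'\delta\le\sigma^2.\tag{13}$$
If $y\notin U$, then $B=0$ and $\Phi_{vv}=J$. The function $g$ does not depend on $f$, and $g$, $\nabla g$, $D^2g$ are bounded by $C'$.

Finally,
$$\nabla F(\xi)=u\iff\xi=\nabla g(u)\qquad\forall u\in\Omega.\tag{14}$$
Indeed, under either condition (12) gives $s=0$ or $(v-a)/s\notin Z(K)$. By (8), the first equation in (10) is then equivalent to $\zeta=\nabla_v\Phi$. When it holds, (9) gives $\mathcal E=-\nabla_y\Phi$, so that the second equation reads $p=\nabla_yS$.

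**Step 4. Joining $g$ to $G$.** Take a smooth convex $\psi$ which vanishes on $(-\infty,r_4^2]$, has $\psi'=1$ on $[r_3^2,\infty)$, and satisfies $\psi''\le2/(\tau\sigma^2K^2)$. On $H\setminus\mathcal I$ define
$$\tilde g=G+\varepsilon\,\omega\,(g+G_1),\qquad G_1=t\big(\psi(m_+)-\psi(m_-)\big).$$
First choose $t$ such that $2t\gamma\ge1+\sup\|D^2g\|$. Then choose $\varepsilon>0$ so small that the second term of $\tilde g$ has Hessian of norm at most $1/4$. Both choices can be made independently of $\delta$.

We claim that $D^2\tilde g$ has a uniformly bounded inverse on $H\setminus\mathcal I$, with a bound which may depend on $\delta$. Outside $Z(r_2)$ it is $\frac14$-saddle. Two regions remain. In both we use the estimate
$$D^2m_\pm[\dot u]\ge2\|\dot u^\pm\|^2-C\gamma\|\dot u\|^2\qquad\text{on }Z(K).\tag{15}$$

*The region $Z(r_2)\setminus Z(r_3)$.* For a unit vector $\dot u\in H^+$, (15) gives
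$$D^2G_1[\dot u]\ge t\big(\psi'(m_+)+2\gamma_-\psi'(m_-)-4\gamma^2K^2\psi''(m_-)\big).$$
If $\|u^+\|>r_3$, the right hand side is at least $t(1-C\sigma^2)$. If $\|u^-\|>r_3$, it is at least $2t\gamma_-$. In both cases it is at least $2t\gamma_-$.

If $y\in U$, then $\gamma_-=\gamma$, and so $D^2(g+G_1)[\dot u]\ge1$. If $y\notin U$, then $D^2g$ is itself $\delta$-saddle, by (13). The estimates on $H^-$ are symmetric. Since $D^2G$ is $0$-saddle, $D^2\tilde g$ is $\varepsilon\delta$-saddle in this region.

*The region $Z(r_3)\setminus\mathcal I$.* Here $D^2\tilde g=\varepsilon N$, with $N=D^2(g+G_1)$. It suffices to find an operator $M$ with $\|M-I\|\le C\sigma$ such that $M^*NM$ is $(\delta/4)$-saddle. We define $M$ on the positive subspace. The definition on the negative one is symmetric, with $-A$ in place of $A$.

Let $(w,n)\in Y^+\oplus H^+$ be a unit vector. Put $\tilde w=w$ if $y\notin\Sigma$, and $\tilde w=w+Aw$ if $y\in\Sigma$. Then
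$$\|\tilde w-w\|\le\sigma^2,\qquad A[\tilde w]\ge\|w\|^2/C'.\tag{16}$$
To check the second inequality, note that $A[w]=\langle JS_{yy}Aw,Aw\rangle$ and $\|Aw\|\ge\|w\|/C'$. This settles the case $y\notin\Sigma$. For $y\in\Sigma$,
$$A[\tilde w]=A[w]+2\|Aw\|^2+A[Aw]\ge(1-\sigma^2)\|Aw\|^2.$$

Define
$$M(w,n)=\dot u=(\tilde w-B\dot v,\dot v),\qquad\dot v=n+\vartheta e,$$
where $e\in H^-$ is a unit vector and $\vartheta$ depends linearly on $(w,n)$. We choose them so that $|\vartheta|\le C\sigma^2$ and
$$D^2(\psi\circ m_-)[\dot u]\le0.\tag{17}$$

If $m_-\le r_5^2$, take $\vartheta=0$; the function $\psi\circ m_-$ vanishes near $u$. If $\gamma_-(u)=0$, take again $\vartheta=0$. In this case $y\notin U$ and $\dot u^-=0$, so that $m_-$ is constant in the direction $\dot u$.

In the remaining case $\|v^-\|\ge0.9K$, and $\|(v-a)^-\|>sK$ by (12). Let $e$ be the direction of $(v-a)^-$, and determine $\vartheta$ by $\langle\nabla m_-,\dot u\rangle=0$. The function $\gamma_-$ is locally constant in the direction $\dot u$: by (11) if $y\in U$, and because $\dot p^-=0$ if $y\notin U$. Therefore
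$$\tfrac12\langle\nabla m_-,\dot u\rangle=\vartheta\langle v^-,e\rangle+\langle p^-,\dot p^-\rangle-\gamma_-\langle u^+,\dot u^+\rangle,$$
$$\tfrac12D^2m_-[\dot u]=\|\dot u^-\|^2-\gamma_-\|\dot u^+\|^2.$$

If $y\notin U$, the equation gives $|\vartheta|\le C\gamma_-$. Hence $\frac12D^2m_-[\dot u]=\vartheta^2-\gamma_-\le0$.

If $y\in U$, then (11), (13) and (16) show that the last two terms of the equation are $O(\sigma^2K)(1+|\vartheta|)$. It therefore has a unique solution, with $|\vartheta|\le C\sigma^2$. By Lemma 3(ii),
$$\|\dot u^-\|\le\sigma\sqrt{1+\tau}+C\sigma^2,\qquad\|\dot u^+\|\ge1-C\sigma.$$
Since $\gamma_-=(1+2\tau)\sigma^2$, we again get $D^2m_-[\dot u]\le0$ for small $\sigma$. Thus (17) holds in all cases.

By (15) and the convexity of $\psi$, we also have $D^2(\psi\circ m_+)[\dot u]\ge0$. Now (13), (16), (17) and Lemma 2(ii), (iii) give, for small $\delta$,
$$N[\dot u]\ge\|w\|^2/C'+\delta\left(\tfrac12\|n\|^2-2\vartheta^2\right)\ge\delta/4.$$
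The claim is established.

**Step 5. The contraction.** Consider the set
$$\mathcal G=\{(\varepsilon\xi,\nabla F(\xi)):\nabla F(\xi)\in\mathcal O\}\ \cup\ \{(\nabla\tilde g(u),u):u\notin\mathcal I\}.$$
On $\mathcal O\setminus\mathcal I$ we have $\tilde g=\varepsilon g$, so the two pieces agree there by (14). The projection $(x,u)\mapsto x$ is a local homeomorphism on $\mathcal G$, by the continuity of $\nabla F$ and Step 4.

Let $(x(r),u(r))$, $0\le r<1$, be a lift of a segment. By Step 4, $u(r)$ has bounded speed wherever $u(r)\notin\mathcal I$. Hence $\operatorname{dist}(u(r),\mathcal I)$ is Lipschitz, and has a limit as $r\to1$. If this limit is positive, $u(r)$ converges to a point outside $\mathcal I$. If it is zero, then eventually $u(r)\in\mathcal O$, because $\mathcal I$ is at positive distance from the complement of $\mathcal O$. Then $u(r)=\nabla F(x(r)/\varepsilon)$ converges to a point of $\mathcal I$. In both cases the lift converges in $\mathcal G$.

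By the continuation principle, each component of $\mathcal G$ is the graph of a continuous map defined on $H$. The part of $\mathcal G$ where $\|u\|\le R$ is bounded, and $x=Ju$ on the rest. Thus there is exactly one component.

The resulting map $x\mapsto u$ is locally either $\nabla F(\cdot/\varepsilon)$ or a smooth map with symmetric derivative. It is therefore locally a gradient, and hence a gradient on $H$. Let $\mathcal Wf$ be its potential, normalized to equal $q$ for $\|x\|\ge R$. Since $\tilde g=G$ outside $Z(r_1)$, we have $\mathcal Wf\in\mathcal F$.

The second piece of $\mathcal G$ does not depend on $f$. At all points $x$ not covered by it, $\nabla\mathcal Wf(x)=\nabla F(x/\varepsilon)$. By (10) and Lemma 3(ii),
$$\sup\|\nabla\mathcal Wf-\nabla\mathcal W\bar f\|\le\Big(\theta\sqrt{1+2(1+\tau)\sigma^2}+C'\delta\Big)\sup\|\nabla f-\nabla\bar f\|.$$
The first term in parentheses is at most $\sqrt{1-8\tau\sigma^2}$. For small $\delta$, $\mathcal W$ is a contraction, with some constant $\kappa_*<1$. From now on $f$ is its fixed point.

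Let $f_j=\mathcal W^jf_0$. By (P), (10) and Step 4, there is $C_*>1$ such that $\nabla f_j-J$ is Lipschitz with constant $C_*^{j+1}$. Also $\sup\|\nabla f-\nabla f_j\|\le4R\kappa_*^j$. Hence
$$\|\nabla\varphi(x)-\nabla\varphi(\bar x)\|\le8R\kappa_*^j+C_*^{j+1}\|x-\bar x\|\qquad\forall j\ge0.$$
For $0<\|x-\bar x\|\le1$, choose $j$ with $(\kappa_*/C_*)^{j+1}<\|x-\bar x\|\le(\kappa_*/C_*)^j$. Since $\nabla\varphi$ is bounded, this proves (i).

**Step 6. The range misses the open unit ball.** Let $m=\inf\|\nabla f\|$, and assume that $m<1$. Values of $\nabla f=\nabla\mathcal Wf$ outside $\mathcal I$ have norm at least $K/2$. A value in $\mathcal I$ has the form (10), and lies within $C'\delta$ of $\Theta(y,v)$.

Since $\sigma\|\nabla k\|\le\|\sigma\nabla k_v\|+2\sigma\|v\|$, we have, for all $y$ and $v$,
$$\|\Theta(y,v)\|^2\ge\tfrac12\sigma^2\|\nabla k(y)\|^2.$$
In particular, $\|\Theta\|>2$ if $\sigma\|\nabla k(y)\|>3$.

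Otherwise $a$ minimizes the norm of the affine map $\Theta(y,\cdot)$, and $\|v-a\|\ge\theta m$. By Pythagoras' Theorem and Lemma 3(iii),
$$\begin{aligned}\|\Theta(y,v)\|^2&=\|\Theta(y,a)\|^2+\|v-a\|^2+\sigma^2\|DQ^*(v-a)\|^2\\&\ge\tfrac12\sigma^2d^2+\big(1+(2-\tau)\sigma^2\big)\theta^2m^2\\&\ge\tfrac12\sigma^2d^2+(1-12\tau\sigma^2)m^2\ \ge\ m^2+\tfrac14\sigma^2d^2.\end{aligned}$$
Thus $m\ge m+\sigma^2d^2/12-C'\delta$, which is false for small $\delta$. This proves (ii).

**Step 7. Expansivity.** For $\Lambda\ge1$, to be fixed below, let
$$E=\sup_{x,\bar x}\big(\|x-\bar x\|-\Lambda\|\nabla f(x)-\nabla f(\bar x)\|\big).$$
Then $0\le E\le4R$, and we must show that $E=0$. Consider two points $\xi,\bar\xi$ at which $\nabla F$ belongs to $Z(K)$. We write $\Delta$ for the difference between the values of a quantity at these points.

By (ii), $y\in\Sigma$ implies $\|v\|\ge\theta/2-12\sigma\ge1/4$. Hence either one of $v,\bar v$ has norm at least $1/4$, or both $y$ and $\bar y$ lie outside $\Sigma$. In the first case we use the Lipschitz inverse of $\nabla k_v$ or $\nabla k_{\bar v}$, and in the second that of $\nabla k_v^0$. From (10) we get
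$$\|\Delta y\|\le C'\big(\|\Delta u\|+\delta\|\Delta\mathcal E\|\big).\tag{18}$$

Next, $\partial_sh=s\Psi\big(\zeta/s,(v-a-J\zeta)/s\big)$, where
$$\Psi(w,w')=\chi\big((w,w')/(3R)\big)\big(2\varphi(w)-\langle w,w'\rangle\big).$$
The Lipschitz constant of $\Psi$ is bounded in terms of $R$ alone. By (P),
$$\|\Delta\mathcal E\|\le C'\big(\|\Delta y\|+\|\Delta\zeta\|+\|\Delta v\|\big).\tag{19}$$

We also claim that
$$\|\Delta\zeta\|\le C'\Lambda\big(\|\Delta v\|+\|\Delta y\|\big)+E.\tag{20}$$
If $\|\zeta\|\ge Rs$ and $\|\bar\zeta\|\ge R\bar s$, then $\zeta=J(v-a)$ at both points, and (20) is clear. Otherwise assume that $\|\bar\zeta\|<R\bar s$, and put $\bar w=\bar\zeta/\bar s$. Then
$$\|\zeta-s\bar w\|\le\Lambda\|v-a-s\nabla f(\bar w)\|+E.$$
This follows from the definition of $E$ when $s>0$, and from $\zeta=J(v-a)$ when $s=0$. The vectors $s\bar w$ and $s\nabla f(\bar w)$ differ from $\bar\zeta$ and $\bar v-\bar a$, respectively, by at most $R|\Delta s|$. This gives (20).

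Recall that $\xi=(y,\sigma Q(y)+\delta\zeta)$. If $\delta\Lambda$ is small enough, then (18)–(20) yield
$$\|\Delta\xi\|\le C'\big(\|\Delta u\|+\delta E\big),\tag{21}$$
with $C'$ independent of $\Lambda$.

Every $(x,u)\in\mathcal G$ with $u\in\operatorname{int}Z(K)$ has the form
$$u=\nabla F(\xi),\qquad x=\varepsilon\xi+\nabla\big(G+\varepsilon\omega G_1+\varepsilon(\omega-1)g\big)(u).$$
The function in parentheses is smooth on the convex set $\operatorname{int}Z(K)$, with Hessian bounded by $C'$. Hence (21) holds with $\Delta x$ in place of $\Delta\xi$ when $u,\bar u\in\operatorname{int}Z(K)$. It also holds when $u,\bar u\notin Z(r_1)$, since there $x=\nabla G(u)$. For any other pair, the segment $[u,\bar u]$ contains a point of $\operatorname{int}Z(K)\setminus Z(r_1)$. This point belongs to the range of $\nabla f$, and we add the two estimates.

We conclude that on the whole graph of $\nabla f$,
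$$\|\Delta x\|\le C'\big(\|\Delta u\|+\delta E\big),$$
with a constant $C'\ge1$ independent of $\Lambda$ and $\delta$. Take $\Lambda$ equal to this constant. Then take $\delta$ small enough for all the previous requirements, and such that $\Lambda\delta<1$. We get $E\le\Lambda\delta E$, so that $E=0$. This proves (iii). □

We turn to the consequences, starting with Nirenberg's problem.

**Corollary 1.** *On every infinite dimensional Hilbert space there is a $1$-expansive potential operator which coincides with a linear isomorphism near $0$ and is not onto.*

*Proof.* Write $H=H_0\oplus H_1$, with $H_0$ a split space. Let $f$ be given by Theorem 1 on $H_0$, and put
$$T_0(x_0,x_1)=(\nabla f(x_0),x_1).\tag{22}$$
Take $T(x)=n\big(T_0(x+\hat x)-T_0(\hat x)\big)$, where $n$ and the norm of $\hat x\in H_0$ are large. □

**Corollary 2.** *Let $H$ be infinite dimensional and $\rho\in(0,1)$. There is a $\rho$-semimonotone potential operator $T$ on $H$ which is not maximal $\rho$-semimonotone, and which satisfies*
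$$\|T(x)+\lambda x\|\ge1\qquad\forall x\in H,\ \forall\lambda\in[-\eta(\rho),\eta(\rho)].$$
*In particular, $T+\lambda I$ fails to have dense range for every $\lambda\in(\beta(\rho),\eta(\rho))$.*

*Proof.* The operator in (22) is expansive, and satisfies $\|T_0(x)\|\ge\max\{1,\|x\|/R\}$. For large $n$, the operator $T=nT_0$ is $\eta(\rho)$-expansive, and $\|T(x)\|\ge2\max\{1,\eta(\rho)\|x\|\}$. The stated inequality follows.

The set $G(T)\cup\{(0,0)\}$ is strictly larger than $G(T)$, and is also the graph of an $\eta(\rho)$-expansive operator. By Proposition 1, both operators are $\rho$-semimonotone. Hence $T$ is not maximal. □

**Corollary 3.** *Let $A$ be a bounded invertible self-adjoint operator on a separable Hilbert space. The following statements are equivalent:*

*i) every expansive potential operator which coincides with $A$ outside a bounded set is onto;*

*ii) the positive or the negative spectral subspace of $A$ is finite dimensional.*

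*Proof.* By Proposition 2, (ii) implies (i). If (ii) fails, the two spectral subspaces make $H$ a split space, and $A=|A|^{1/2}J|A|^{1/2}$. With $f$ as in Theorem 1, the gradient of $f\circ|A|^{1/2}$ is expansive, equals $A$ outside a bounded set, and never vanishes. □

**Remark 1.** *By Proposition 2(i), the function in Theorem 1 cannot be of class $C^2$. The Hölder exponent given by the proof is $\log(1/\kappa_*)/\log(C_*/\kappa_*)$, and we make no claim that it is optimal.*
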